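\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\relu}{ReLU}
\newcommand{\real}{\mathbb{R}}
\newcommand{\float}{\mathbb{F}}

\begin{document}

\title{A Short Proof of the Universality of Gradient Descent Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Welper has shown that if some algorithm computes weights for a neural network from training data, then gradient descent on a suitable extension of the network finds the same weights. We give a short proof of this theorem. It rests on the fact that a gradient step on half the squared distance to a point ends at that point, which we choose to be the next configuration of a Turing machine. The original proof uses one construction for a monotone loss and another for a width that is linear in the tape length. Here a single network has both properties. It needs no constraints on the weights, no stop gradient operations and no lower bound on the labels.
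\end{abstract}

\section{Introduction}

Gradient descent is the standard method for training neural networks, although the training problem is $NP$-hard even for very small architectures \cite{BlumRivest}. Such hardness results fix the network in advance, whereas a practitioner is free to change it. Welper \cite{Welper} has shown that this freedom makes gradient descent as powerful as any other training algorithm. Suppose that a Turing machine computes weights $TM(x,y)$ for a \emph{primary network} $f_\theta$ from samples $x$ and labels $y$. Then $f_\theta$ can be embedded in an \emph{extended network} for which gradient descent on the least squares loss
\begin{enumerate}
  \item stops after one step more than the Turing machine,
  \item supplies the primary network with the weights $\theta = TM(x,y)$, and
  \item leaves the extended network with the output $f_{TM(x,y)}(x)$.
\end{enumerate}

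The proof in \cite{Welper} places the states of the machine at the vertices of a simplex. A loss assembled from finite element basis functions then steers the Frank--Wolfe method along the right edges. This is done twice: once with a monotone loss and exponential width, and once with linear width and a non-monotone loss, whose terms for the finite control and for reading the tape have to be balanced against each other.

In this article, we store the configuration of the machine as a vector $c$ of zeros and ones and let the forward pass compute its successor. The successor is computed from a rounded copy of $c$, so that it is locally constant. One gradient step on half the squared distance between $c$ and its successor therefore executes one step of the machine. No simplex, basis functions or comparison of descent directions are needed.

Several ingredients have appeared before. From \cite{Welper} we keep the outer design: a first step that copies the labels into the weights, two switches, and a square root that turns a prescribed function into a least squares loss. That article also writes to the tapes and moves the heads by quadratic terms with frozen targets. Our main observation is that one such term can do all the work. More generally, Balduzzi et al.\ \cite{Balduzzi} note that with stop gradient operations every smooth vector field is a gradient. Using flat pieces of an activation function to keep gradients out of a circuit, while other weights serve as memory, is an idea of Abbe and Sandon \cite{AbbeSandon}. We make the loss monotone by the standard device of a step counter, and it is classical that networks can compute the steps of a Turing machine \cite{SiegelmannSontag}.

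There are related universality results for other models of training. Stochastic, mini-batch and full batch gradient descent with sufficient precision can emulate sample based learning algorithms with polynomial overhead \cite{AbbeSandon,AbbeEtAl}, and online gradient descent can encode polynomial space computations \cite{Chatziafratis}. These statements do not contain the depth, width and exact step count considered here. Our proof does not rely on any of the cited results.

Section \ref{sec:main} states the theorem and Section \ref{sec:overview} outlines the network. Section \ref{sec:simulation} turns a machine step into a gradient step, and Section \ref{sec:learning} completes the proof.

\section{The Main Result}
\label{sec:main}

Let $\float \subset \real$ be a finite set of floating point numbers and $\beta := \max_{\xi \in \float} |\xi|$. The data consist of $n$ samples and labels, the rows of $x \in \float^{n \times M}$ and $y \in \float^{n \times m}$. The primary network $f_\theta: \float^M \to \float^m$ has weights $\theta \in \float^W$ and is applied to $x$ row by row. All norms are Euclidean.

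As in the construction of \cite{Welper}, an \emph{extended network} $F(x,t) \in \real^{n \times m}$ receives the whole matrix $x$ and a vector $t$ of trainable weights, and computes in exact arithmetic. It is built from fixed affine maps and
\begin{equation}
  \text{$f_\theta$, $\relu$, square roots, products, quantization and de-quantization.}
  \label{eq:components}
\end{equation}
Quantization returns the bits of a nearest element of $\float$. De-quantization turns such bits back into the number, and its values in $\float$ on other arguments do not matter. We write $[z]$ for the composition of the two, applied to each entry of $z$. For every $y \in \float^{n \times m}$, we have $[z] = y$ for all $z$ near $y$.

We train by gradient descent with unit learning rate,
\begin{align}
  t_{k+1} & = t_k - \nabla \ell(t_k), &
  \ell(t) & := \frac{1}{2} \|F(x,t) - y\|^2,
  \label{eq:gd}
\end{align}
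and stop as soon as $\ell(t_k) \le B_{stop}$. As in \cite{Welper}, the threshold has to accommodate the error of the weights that we want to reproduce:
\begin{equation}
  \frac{1}{2} \|f_{TM(x,y)}(x) - y\|^2 \le B_{stop}.
  \label{eq:threshold}
\end{equation}
Any $B_{stop} \ge 2nm\beta^2$ satisfies this for all data.

\begin{proposition}
  \label{prop:main}
  Let $TM: \float^{n \times M} \times \float^{n \times m} \to \float^W$ be computed by a Turing machine that always halts and uses at most $\tau$ cells per tape, and let $B_{stop} \ge 0$. There are an extended network $F$ with components \eqref{eq:components} and initial weights $t_0$, whose construction depends only on $TM$ and $B_{stop}$, with the following property. If $(x,y)$ satisfies \eqref{eq:threshold} and the machine takes $k_t$ steps on this input, then gradient descent \eqref{eq:gd} stops after exactly $K = k_t + 1$ steps, and
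  \[
    F(x,t_K) = f_{TM(x,y)}(x).
  \]
  Moreover, $\ell$ is smooth near every iterate and $\ell(t_0) > \ell(t_1) > \dots > \ell(t_K)$.
\end{proposition}

To measure the size of $F$, we call a \emph{unit} the $\relu$ or square root of an affine function of earlier values, or the product of two such affine functions. A \emph{layer} is a set of units that are evaluated in parallel, and its \emph{width} is their number. Following \cite[Figure 1 and Section 5.5]{Welper}, connections may skip layers, and neither $f_\theta$ nor the (de-)quantization is counted.

\begin{corollary}
  \label{cor:size}
  If the machine has two tape symbols, $d$ tapes and state set $Q$, then the network in Proposition \ref{prop:main} can be chosen with $10$ layers of width at most
  \[
    \max \left\{ 2^d |Q|, \; |Q| + 2d\tau + 1, \; nm \right\},
  \]
  followed by an affine output map.
\end{corollary}

\begin{remark}
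  These statements contain Proposition 2.1 and Corollaries 2.2 and 2.3 of \cite{Welper}. There, some weights are confined to a simplex and trained by the Frank--Wolfe method. If the simplex is a single point, that iteration is \eqref{eq:gd}; see also Remark \ref{remark:simplex}. Both corollaries ask for fewer than $12$ layers. The first allows the width $|Q| 2^{d\tau} \tau^d + \mathcal{O}(nm)$ and requires a non-increasing loss, and the second allows the width $2^d |Q| + 2d\tau + \mathcal{O}(nm)$. Our width meets the second bound directly, and the first because $|Q| + 2d\tau \le |Q| 2^{d\tau} + 1$. The hypothesis $\|y\|^2 \ge \epsilon$ of \cite{Welper} is not needed.
\end{remark}

\section{Overview of the Extended Network}
\label{sec:overview}

The weights $t = (w,u,z)$ have three parts. The vector $w$ is the difference between the current and the initial configuration of the machine, the scalar $u$ is a counter, and the matrix $z$ stores the labels. Two switches $a$ and $h$ select one of three outputs:
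\begin{center}
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{llll}
    \hline
    Iterates & Switches & Output $F$ & Loss $\ell$ \\
    \hline
    $t_0$ & $a=1$ & $z$ & $\frac{1}{2} \|z-y\|^2$ \\
    $t_1, \dots, t_{K-1}$ & $a=0$, $h=0$ & $f_{TM}$ & $\ell_{TM}$ \\
    $t_K$ & $a=0$, $h=1$ & $f_\theta(x)$ & $\frac{1}{2} \|f_\theta(x)-y\|^2$ \\
    \hline
  \end{tabular}
\end{center}
The first step sets $z = y$. From then on the network knows the labels and can miss them by any distance it chooses. The output $f_{TM}$ misses them by $\sqrt{2\ell_{TM}}$, where $\ell_{TM}$ is a function whose gradient steps run the machine. When the machine halts, the primary network takes over. Each row of the table holds on a neighborhood of the respective iterates, so that we can read off all gradients from the last column.

\section{Turing Machine Steps as Gradient Steps}
\label{sec:simulation}

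\subsection{Turing Machines}

The machine has states $Q$, halting states $Q_h \subset Q$ and $d$ tapes with symbols $0$ and $1$. Larger alphabets are covered by splitting each tape into binary tapes whose heads move together, which does not change the number of steps. The transition function
\[
  \delta: Q \times \{0,1\}^d \to Q \times \{0,1\}^d \times \{0,1\}^d
\]
returns the new state, the symbols to be written and the head moves, with $1$ for right and $0$ for left. The bits of the input $(x,y)$ and of the result $TM(x,y)$ occupy fixed input and output cells. Since at most $\tau$ consecutive cells of each tape are used, we may number the cells modulo $\tau$.

We write a \emph{configuration} as a vector
\begin{align*}
  v & = (q,T,H) \in \{0,1\}^N, & N & := |Q| + 2d\tau.
\end{align*}
Here $q \in \{0,1\}^Q$ is the unit vector of the current state, $T_{ij}$ is the symbol in cell $j$ of tape $i$, and $H_{ij} = 1$ if and only if head $i$ is on this cell. By $v^+$ we denote the configuration after one application of $\delta$.

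\begin{lemma}
  \label{lemma:successor}
  There is a network $\Phi: \real^N \to \real^N$ with three layers of widths $d\tau$, $2^d|Q|$ and $2d\tau$ such that $\Phi(v) = v^+$ for every configuration $v$.
\end{lemma}

\begin{proof}
  The first layer forms the products $T_{ij} H_{ij}$, so that $r_i := \sum_j T_{ij} H_{ij}$ is the symbol under head $i$. The second layer has the units
  \begin{align*}
    g_{p,b} & := \relu \Big( q_p - \sum_{i:\, b_i = 0} r_i - \sum_{i:\, b_i = 1} (1 - r_i) \Big), &
    p & \in Q, \; b \in \{0,1\}^d.
  \end{align*}
  We have $g_{p,b} = 1$ if $p$ is the current state and $b = r$, and $g_{p,b} = 0$ otherwise. Hence, with states written as unit vectors, the linear combination $(q^+, r', \mu) := \sum_{p,b} g_{p,b} \, \delta(p,b)$ consists of the new state, the symbols to be written and the moves. The third layer writes and moves, with one product per entry:
  \begin{align*}
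    T^+_{ij} & = T_{ij} + (r'_i - r_i) H_{ij}, &
    H^+_{ij} & = H_{i,j+1} + \mu_i (H_{i,j-1} - H_{i,j+1}). \qedhere
  \end{align*}
\end{proof}

\subsection{The Loss Function}

The ramp
\[
  \rho(\xi) := \relu \big( 1 - \relu(2 - 3\xi) \big)
\]
equals $0$ for $\xi \le 1/3$ and $1$ for $\xi \ge 2/3$. We apply it to each entry of $c \in \real^N$ and define, for $u \in \real$,
\begin{equation}
  \ell_{TM}(c,u) := \frac{1}{2} \|c - \Phi(\rho(c))\|^2 + N u.
  \label{eq:tm-loss}
\end{equation}

\begin{lemma}
  \label{lemma:step}
  For every configuration $v$ and every $u \in \real$, the function $\ell_{TM}$ is smooth near $(v,u)$ and
  \begin{gather}
    (v,u) - \nabla \ell_{TM}(v,u) = (v^+, u - N),
    \label{eq:step}
    \\
    Nu \le \ell_{TM}(v,u) \le Nu + N/2.
    \label{eq:bounds}
  \end{gather}
\end{lemma}

\begin{proof}
  For $c$ near $v$ we have $\rho(c) = v$ and thus $\ell_{TM}(c,u) = \frac{1}{2} \|c - v^+\|^2 + Nu$. The gradient at $(v,u)$ is $(v - v^+, N)$. The bounds hold because $v$ and $v^+$ lie in $\{0,1\}^N$.
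\end{proof}

\section{Application to Least Squares Training}
\label{sec:learning}

We now prove Proposition \ref{prop:main} and Corollary \ref{cor:size}.

\subsection{Definition of the Extended Network}

The weights are $t = (w,u,z) \in \real^N \times \real \times \real^{n \times m}$. Let $v_{in}(x,z)$ be the initial configuration of the machine for the input $(x,[z])$. Each of its entries is a constant or a bit of the quantization of $x$ or $z$. Let $E \in \real^{n \times m}$ have the entry $E_{11} = 1$ and zeros elsewhere. The network computes
\begin{align*}
  c & := v_{in}(x,z) + w, &
  a & := \rho(z_{11} - \beta), &
  h & := \sum_{p \in Q_h} \rho(c_p),
\end{align*}
and obtains $\theta$ by de-quantizing the output cells of $\rho(c)$. Its output is
\begin{equation}
  \begin{aligned}
    F(x,t) & := a z + (1-a) \big( h f_\theta(x) + (1-h) f_{TM} \big),
    \\
    f_{TM} & := [z] + \sqrt{2 \relu(\ell_{TM}(c,u))} \, E.
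  \end{aligned}
  \label{eq:network}
\end{equation}
Let $k_{max} \ge 1$ bound the running time of the machine on its finitely many inputs. We start from
\begin{align*}
  w_0 & := 0, &
  u_0 & := B_{stop} + N k_{max}, &
  z_0 & := (\beta + 2u_0) E.
\end{align*}

\subsection{Copying the Labels}

Since $u_0 \ge N \ge 1$, we have $a = 1$ near $t_0$. Therefore $\ell(t) = \frac{1}{2} \|z-y\|^2$ near $t_0$, and the first step leads to $t_1 = (0, u_0, y)$. The entry with index $(1,1)$ alone shows that
\begin{equation}
  \ell(t_0) \ge 2u_0^2 > N u_0 + N/2 > B_{stop}.
  \label{eq:first-loss}
\end{equation}

\subsection{Running the Turing Machine}

Let $v_0, \dots, v_{k_t}$ be the configurations of the machine on the input $(x,y)$. We show by induction that
\begin{align}
  t_{j+1} & = (v_j - v_0, \; u_0 - jN, \; y), & j & = 0, \dots, k_t.
  \label{eq:iterates}
\end{align}
We have just seen this for $j=0$. Suppose that it holds for some $j$. For all $t$ near $t_{j+1}$, we then have
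\begin{align}
  [z] & = y, & a & = 0, & c & = v_0 + w, & \rho(c) & = v_j.
  \label{eq:local}
\end{align}

If $j < k_t$, then $v_j$ is not halting and $h = 0$. By \eqref{eq:bounds} and the choice of $u_0$,
\begin{equation}
  \ell_{TM}(v_j, u_0 - jN) \ge N (B_{stop} + N) > B_{stop} \ge 0.
  \label{eq:above-threshold}
\end{equation}
Hence, near $t_{j+1}$ we have $F(x,t) - y = \sqrt{2 \ell_{TM}(c,u)} \, E$, that is,
\[
  \ell(t) = \ell_{TM}(v_0 + w, u).
\]
By \eqref{eq:above-threshold}, training does not stop at $t_{j+1}$. The last expression does not depend on $z$, so that \eqref{eq:step} yields \eqref{eq:iterates} for $j+1$.

If $j = k_t$, then \eqref{eq:local} gives $h = 1$ and $\theta = TM(x,y)$. Thus $F(x,t) = f_{TM(x,y)}(x)$ for all $t$ near $t_K$, where $K = k_t + 1$, and training stops by \eqref{eq:threshold}.

It remains to compare the losses. By \eqref{eq:bounds}, for $j < k_t$ the value $\ell(t_{j+1})$ lies in the interval $Nu_0 - jN^2 + [0, N/2]$. These intervals are disjoint and descend with $j$. The first loss $\ell(t_0)$ lies above all of them by \eqref{eq:first-loss}, and the last loss $\ell(t_K)$ is the only one that does not exceed $B_{stop}$. This proves Proposition \ref{prop:main}. \qed

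\subsection{Counting the Layers}

A switch $\lambda A + (1-\lambda) A' = A' + \lambda (A - A')$ needs one product per entry. The units in \eqref{eq:tm-loss} and \eqref{eq:network} can therefore be arranged as follows:
\begin{center}
  \renewcommand{\arraystretch}{1.2}
  \begin{tabular}{lll}
    \hline
    Layers & Content & Widths \\
    \hline
    1, 2 & the ramps $\rho(c)$ and $a$ & $N+1$, $N+1$ \\
    3, 4, 5 & $\Phi(\rho(c))$, by Lemma \ref{lemma:successor} & $d\tau$, $2^d|Q|$, $2d\tau$ \\
    6 & the squares in $\ell_{TM}$ & $N$ \\
    7, 8 & the $\relu$ and the square root in $f_{TM}$ & $1$, $1$ \\
    9, 10 & the switches with $h$ and $a$ & $nm$, $nm$ \\
    \hline
  \end{tabular}
\end{center}
This proves Corollary \ref{cor:size}. \qed

\begin{remark}
  If input and output are on different tapes, as in \cite{Welper}, then $a$, $h$ and $\theta$ do not depend on the argument $x$ of $F$. The trained network then satisfies $F(x',t_K) = f_{TM(x,y)}(x')$ for new samples $x' \in \float^{n \times M}$ as well.
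\end{remark}

\begin{remark}
  \label{remark:simplex}
  The same network can be trained with a non-trivial simplex. Confine the part $q$ of $c$ to the convex hull of the unit vectors in $\real^Q$ and update it by unit Frank--Wolfe steps. Its partial gradient is $0$ in the first step and $q - q^+$ afterwards. If this gradient is non-zero, the step goes to $q^+$. If it vanishes, we stay in place, as in the first step of \cite[Section 5.2]{Welper}. Hence the iterates are again \eqref{eq:iterates}. For two tapes and fewer than $\tau$ cells, the other $4(\tau-1) + nm + 1$ weights fit into the space $\real^{4\tau + nm}$ used there.
\end{remark}

\end{document}
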